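# The Smallest Efficiency Bound for Long-Term Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficiency bound for a long-term treatment effect depends on which short-term outcomes are measured. We fix the laws of the long-term potential outcomes and minimize the bound over all sequences of short-term outcomes in which each wave is a surrogate for everything that follows. The infimum has a closed form. One construction, a random walk run backward in time on a hidden clock, approaches it for all long-term estimands at once. With $K$ waves, the smallest gap achievable uniformly over estimands is of exact order $K^{-2/3}$.

**Keywords:** Long-Term Treatment Effects, Semiparametric Efficiency, Surrogates, Local Time

**JEL Codes:** C01, C13, C14

## 1. Introduction

Short-term outcomes serve two purposes in an experimental evaluation. They arrive early, and they can make estimates more precise. If treatment acts only through a short-term outcome, then treated and untreated individuals who share that outcome face the same future, and their data can be pooled. Chen and Ritzwoller (2023) compute the resulting efficiency bound for a given vector of short-term outcomes. They also show that all regular and asymptotically linear estimators in their model have the same asymptotic variance. Further precision must therefore come from measuring something else or from assuming more.

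In this paper, we ask how much precision surrogacy can deliver in total. We fix the laws $F_0$ and $F_1$ of the long-term potential outcomes. The short-term outcomes may take any form and arrive in any number $K$ of waves, and surrogacy is imposed at every wave. The case $K=1$ is the Statistical Surrogacy Model of Chen and Ritzwoller. How small can the efficiency bound be?

We make two contributions. First, in Section 3, we derive an explicit floor for the bound. For the average treatment effect, when treatment is balanced and unconfounded in both samples, the floor is

$$
V^\infty=2\operatorname{Var}Y(0)+2\operatorname{Var}Y(1)-16\int_0^1\min_{x\in\mathbb R}\int (y-x)^2\,\min\{u\,dF_0(y),(1-u)\,dF_1(y)\}\,du .
$$

The first two terms are the variance of an experiment that follows everyone to the end. The last term, a variance of the overlap between the two outcome laws, is the most that surrogates can save. For a binary outcome and a small effect $\tau$, the floor is approximately $\tau^2$ times the kurtosis of the outcome.

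Second, in Section 4, we show that the floor is the exact infimum. The processes that approach it do not depend on the estimand, so the same short-term outcomes are asymptotically best for means, tail probabilities, and quantiles. Their distance from the floor is $O(K^{-2/3})$, and this rate cannot be improved for any $F_0\ne F_1$.

Section 5 gives an illustration and Section 6 concludes. Proofs are in Appendix A.

### 1.1 Related literature

The surrogacy condition is due to Prentice (1989), and its two-sample form to Athey et al. (2019). Kallus and Mao (2020) study precision gains without it. Gains from complete mediation in linear models are documented by Cox (1960) and Kenny and Judd (2014). The closest antecedent to our question is Gupta et al. (2021), who find an "ideal mediator" by optimizing one noise variance in a linear Gaussian model.

For a given Markov structure, efficiency bounds follow from Kallus and Uehara (2020), Rotnitzky and Smucler (2020), and Li and Luedtke (2023). Our Proposition 3.1 is a calculation of that kind. Cheikhi and Russo (2023) quantify the gain from pooling in a given chain. These papers do not optimize over chains with fixed outcome laws. Dawid et al. (2019) do range over chains of binary mediators with a fixed end-to-end law, but they study identification bounds for the probability of causation.

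Our proofs use Tanaka's formula and the potential functions of Skorokhod embedding (Chacon and Walsh, 1976). The measures $\min\{uF_0,(1-u)F_1\}$ also appear in integral representations of divergences (Liese and Vajda, 2006).

### 1.2 Notation

For measures $\mu$ and $\mu'$, the measure $\mu\wedge\mu'$ has the smaller of their two densities. All state spaces are standard Borel. The unsubscripted letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $K$ or on the estimand.

## 2. Problem Formulation

We follow the framework of Chen and Ritzwoller (2023). Covariates are omitted until Remark 3.3.

### 2.1 Data

Each individual has a treatment $W\in\{0,1\}$, potential short-term outcomes $S(w)=(S_1(w),\dots,S_K(w))$, and potential long-term outcomes $Y(w)\sim F_w$. Write $S=S(W)$ and $Y=Y(W)$. The researcher has $n$ independent observations. With probability $\pi$, an individual belongs to the observational sample ($G=1$), which records $(S,Y)$. Otherwise she belongs to the experimental sample ($G=0$), which records $(W,S)$. Let $e_w=P(G=0,W=w)$.

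### 2.2 Estimands

For $g_w\in L^2(F_w)$, we consider

$$
\theta=\int g_0\,dF_0+\int g_1\,dF_1 .
$$

The average treatment effect $\tau$ corresponds to $g_1(y)=y$ and $g_0(y)=-y$. Any other pathwise differentiable function of $(F_0,F_1)$ is covered by taking $g_0$ and $g_1$ to be its influence functions.

### 2.3 Identifying Assumptions

Let $\rho_w(s)=P(W=w\mid S_1(w)=s,G=1)$ denote the latent propensity score.

**Assumption 2.1 (Design).** The potential outcomes are independent of $G$, and are independent of $W$ given $G=0$. The probabilities $P(W=1\mid S,G)$, $P(G=1\mid S,W)$, and $\rho_w$ are bounded away from zero and one.

**Assumption 2.2 (Sequential Surrogacy).** For each $w$, the sequence $(S_1(w),\dots,S_K(w),Y(w))$ is a Markov chain whose transition kernels $T_1,\dots,T_K$ do not depend on $w$. Given $G=1$, the observed sequence $(S_1,\dots,S_K,Y)$ is a Markov chain with the same kernels.

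When $K=1$, the two parts of Assumption 2.2 are the statistical surrogacy and long-term outcome comparability conditions of Chen and Ritzwoller. The assumptions force $dF_1/dF_0$ to be bounded away from zero and infinity, which we maintain throughout.

**Definition 2.1.** Fix $F_0,F_1,e_0,e_1,\pi$, and numbers $r_0,r_1\in(0,1]$ with $r_0+r_1\ge1$. A *$K$-wave process* is a distribution with these outcome laws and sample shares that satisfies Assumptions 2.1 and 2.2 and has $\rho_w\le r_w$. Set

$$c_w=e_w+\pi r_w .$$

The choice $r_0=r_1=1$ leaves confounding unrestricted. If $r_0+r_1=1$, then $\rho_w\equiv r_w$ and $c_w=P(W=w)$, and we call the design *unconfounded*. The numbers $r_w$ only describe the processes over which we optimize. Efficiency bounds always refer to the model defined by Assumptions 2.1 and 2.2.

## 3. Semiparametric Efficiency

### 3.1 The Bound for a Given Process

Let $p_{w,t}$ be the law of $S_t(w)$, and let $q_t$ be the law of $S_t$ given $G=1$. Put $S_{K+1}=Y$ and $\nu_{w,t}(s)=\mathbb E[g_w(Y(w))\mid S_t(w)=s]$, with $\nu_{w,K+1}=g_w$. Transitions out of wave $t$ are observed with intensity

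$$
n_t=e_0p_{0,t}+e_1p_{1,t}+\pi q_t\quad(t<K),\qquad n_K=\pi q_K .
$$

**Proposition 3.1.** *The semiparametric efficiency bound for $\theta$ is*

$$
V=\sum_w\frac{\operatorname{Var}\nu_{w,1}(S_1(w))}{e_w}+\sum_{t=1}^K\int\operatorname{Var}\Big(\sum_w\frac{dp_{w,t}}{dn_t}(s)\,\nu_{w,t+1}(S_{t+1})\,\Big|\,S_t=s\Big)\,n_t(ds).\tag{1}
$$

For $K=1$ and $\theta=\tau$, this is the variance of Chen and Ritzwoller's efficient influence function under surrogacy. Define the *pooled bound* $V^\circ$ by replacing $e_w$ with $c_w$ and each $n_t$ with $c_0p_{0,t}+c_1p_{1,t}$ in (1). Our benchmark is

$$
V^{\rm full}=\sum_w \operatorname{Var}g_w(Y(w))/c_w .
$$

In an unconfounded design, this is the bound when $(W,Y)$ is recorded for everyone and no short-term outcome is used.

### 3.2 The Floor

Let $b=g_1/c_1-g_0/c_0$. For $u\in(0,1)$, define the overlap measure

$$
H_u=(u\,c_0F_0)\wedge((1-u)\,c_1F_1),
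$$

and let $\beta(u)=\int b\,dH_u/\int dH_u$. The *floor* is

$$
V^\infty=V^{\rm full}-2\int_0^1\!\!\int\big(b-\beta(u)\big)^2\,dH_u\,du.\tag{2}
$$

It does not involve the short-term outcomes.

The quantities $V^\circ$, $V^{\rm full}$, and $V^\infty$ are homogeneous of degree $-1$ in $(c_0,c_1)$, so we may compare them under the normalization $c_0+c_1=1$. In that case, let $Q$ be the law of $(W,S,Y)$ when treatment is randomized with probability $c_1$. Except in Remarks 3.2 and 3.3 and Section A.1, expectations are now taken under $Q$. Put $S_0=W$ and define

$$
U_t=Q(W=1\mid S_t),\qquad B_t=\mathbb E[b(Y)\mid S_t],\qquad \ell_t(u)=\mathbb E\big[|U_{t-1}-u|\,\big|\,S_t\big]-|U_t-u| .
$$

The surrogate score $U_t$ is a martingale in reverse time, so $\ell_t(u)\ge0$. It runs from $U(Y)=Q(W=1\mid Y)$ back to $W$, and $\ell_t(u)$ is the local time that it accumulates at level $u$ in one step.

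**Theorem 3.1.** *For every $K$, every $K$-wave process, and every estimand,*

$$V\ge V^\circ\ge V^\infty .$$

*If $c_0+c_1=1$, then*

$$
V^\circ-V^\infty=\sum_{t=1}^{K+1}\mathbb E\int_0^1\ell_t(u)\,\big(B_t-\beta(u)\big)^2\,du.\tag{3}
$$

**Remark 3.1.** Precision is gained whenever the process forgets the treatment while the outcome is still uncertain. The total amount of forgetting at level $u$ is fixed by $(F_0,F_1)$. The gain is therefore largest when a state at level $u$ reveals nothing further about $Y$. Identity (3) measures the departure from this ideal.

**Corollary 3.1.** *Let $c_0+c_1=1$ and $\theta=\tau$. Let $\bar F=c_0F_0+c_1F_1$ have mean $\bar y$ and variance $\sigma^2$. Put $\Delta=(dF_1-dF_0)/d\bar F$ and $\delta=\|\Delta\|_\infty$. If $\delta\le\min(c_0,c_1)/2$, then*

$$
\big|V^\infty-\mathbb E[\Delta(Y)^2(Y-\bar y)^2]\big|\le C\delta^3\sigma^2,
$$

*where $C$ depends only on $c_1$.*

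Since $\tau=\mathbb E[\Delta(Y)(Y-\bar y)]$, the leading term is at least $\tau^2$. For small effects with $\delta\sigma=O(|\tau|)$, the asymptotic standard error is thus at least about $|\tau|/\sqrt n$, whatever is measured. For a binary outcome, the leading term is $\tau^2\{1/(\bar y(1-\bar y))-3\}$, and the factor in braces is the kurtosis.

**Remark 3.2.** No such gain is possible in Chen and Ritzwoller's other model, that of Latent Unconfounded Treatment. Let $\mu_w$ and $\sigma_w^2$ be the conditional mean and variance of $Y(w)$ given $S(w)$, and take $K=1$. The variance of their efficient influence function for $\tau$ is

$$
\sum_w\Big\{\frac{\operatorname{Var}\mu_w(S(w))}{e_w}+\frac1\pi\,\mathbb E\frac{\sigma_w^2(S(w))}{\rho_w(S(w))}\Big\}\ \ge\ \sum_w\frac{\operatorname{Var}Y(w)}{\max(e_w,\pi r_w)}\ \ge\ V^{\rm full}.
$$

**Remark 3.3.** Suppose that the assumptions hold given a covariate $X$ with finite support. Let $\gamma(x)=P(G=1\mid X=x)$, and let $\tau(x)$ and $V(x)$ be the effect and the bound in stratum $x$. The likelihood factors across strata, so the bound for $\tau_1=\mathbb E[\tau(X)\mid G=1]$ is

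$$\mathbb E\big[\gamma(X)(\tau(X)-\tau_1)^2+\gamma(X)^2V(X)\big]/\pi^2 .$$

Our results apply to each $V(x)$ separately.

## 4. Attainment

In this section the design is unconfounded, so that $c_0+c_1=1$. Fix $\varepsilon\in(0,1/2)$ such that $\varepsilon\le U(Y)\le1-\varepsilon$.

### 4.1 Construction

By (3), the ideal short-term outcome is its own surrogate score, moving in small steps. The date of a wave must also carry no information about $Y$. We therefore generate the process backward from $Y$ and start it at a random, unrecorded time.

**Definition 4.1 (Delayed Walk).** For $K\ge8$, let $M=\lfloor K^{1/3}\rfloor$, $N=\lfloor K/2\rfloor$, $\eta=\varepsilon/M^3$, and $h=(1-2\eta)/M$. Consider the grid $\{\eta,\eta+h,\dots,1-\eta\}$.

1. Draw $Y\sim\bar F$. Round $U(Y)$ at random to an adjacent grid point $Z_0$, so that $\mathbb E[Z_0\mid Y]=U(Y)$.
2. Run a simple symmetric random walk $Z_0,Z_1,\dots$ on the grid, absorbed at the endpoints.
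3. Draw an independent delay $D$ with $Q(D=j)=\psi_j^2$, where $\psi_j\propto(\min\{j,N-j\})_+$ for $j\in\mathbb Z$.
4. For $j=0,\dots,K-1$, set $S_{K-j}=Y$ if $j<D$, and $S_{K-j}=Z_{j-D}$ otherwise. Outcome values and grid points count as distinct states.
5. Draw $W\sim\text{Bernoulli}(S_1)$.

The sequence $(Y,S_K,\dots,S_1,W)$ is Markov, and hence so is its reversal. By the martingale property, $U_t=z$ at a grid point $z$, and $U_t=U(y)$ at an outcome value $y$. Thus $Y$ has law $F_w$ given $W=w$. Overlap holds because $U_1\in[\eta,1-\eta]$. Taking the two conditional laws given $W$ as the laws of the potential outcomes yields a $K$-wave process.

### 4.2 Many-Wave Theory

**Theorem 4.1.** *For each $K$, there is a $K$-wave process such that, simultaneously for all estimands,*

$$
V\le V^\infty+CK^{-2/3}\,V^{\rm full}.
$$

*The constant depends only on $\varepsilon$, $e_0$, and $e_1$. For large $K$, the delayed walk is such a process. In particular, the infimum of $V$ over all $K$ and all $K$-wave processes equals $V^\infty$.*

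**Remark 4.1.** Both $V$ and $V^\infty$ are quadratic forms in $(g_0,g_1)$. For any finite vector of estimands, the efficient covariance matrix of the delayed walk therefore converges to a matrix that lies below that of every process in the positive semidefinite order.

The rate balances two errors. Steps of size $1/M$ cost $M^{-2}$. Hiding a walk of duration $M^2$ among $K$ waves costs $(M^2/K)^2$. No process can avoid this tradeoff.

**Theorem 4.2.** *Suppose that $F_0\ne F_1$. There are events $A_0,A_1$ and a constant $c>0$, depending only on $F_0$, $F_1$, and $c_1$, with the following property. For every $K$ and every $K$-wave process,*

$$V\ge V^\infty+cK^{-2/3}$$

*for at least one of the two effects $F_1(A_i)-F_0(A_i)$. If $Y$ is binary, this inequality holds for $\tau$.*

Together, the two theorems give

$$
\inf_{K\text{-wave processes}}\ \sup_{\theta}\ \frac{V-V^\infty}{V^{\rm full}}\asymp K^{-2/3}\qquad\text{whenever }F_0\neq F_1 .
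$$

## 5. Illustration

Let $c_0=c_1=1/2$, and let $Y(0)$ and $Y(1)$ be binary with means $(1-\tau)/2$ and $(1+\tau)/2$, where $0<\tau<1$. Evaluating (2) gives

$$
V^{\rm full}=1-\tau^2,\qquad V^\infty=\tau^2(1-\tau)(1-\tau/3).
$$

A natural competitor is a chain of symmetric binary links with correlations $\alpha_t$, where $\prod_t\alpha_t=\tau$. Its pooled bound is $\tau^2\sum_t(\alpha_t^{-2}-1)$. The infimum over such chains of all lengths is $2\tau^2\log(1/\tau)$.

| $\tau$ | Full follow-up | Symmetric binary chains | Floor |
|---|---|---|---|
| 0.5 | 0.750 | 0.347 | 0.104 |
| 0.1 | 0.990 | 0.046 | 0.0087 |
| 0.01 | 1.000 | 0.00092 | 0.000099 |

These chains miss the floor by a factor that diverges as $\tau\to0$.

## 6. Conclusion

The laws of the long-term potential outcomes place an exact limit on the precision that sequential surrogacy can deliver. The floor applies to any such short-term outcomes that a researcher might collect. The delayed walk shows that it cannot be raised in unconfounded designs, although we do not suggest that real short-term outcomes behave this way.

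Our criterion is asymptotic in $n$ for a fixed process, and we make no finite-sample claims. Restrictions other than sequential surrogacy, such as parametric forms, are not covered. The exact infimum for a fixed number of waves, for confounded designs, and for more than two treatment arms is not determined here.

## Appendix A. Proofs

### A.1 Proof of Proposition 3.1

**Factorization.** The likelihood of the observed data is the product of the law of $G$, the law of $W$ given $G=0$, the initial laws $p_{0,1},p_{1,1},q_1$, and the kernels $T_t$. Scores for distinct factors are orthogonal, and $\theta$ depends only on the $p_{w,1}$ and the $T_t$. Let $O_t=1$ for $t<K$ and $O_K=G$, and put

$$
\varphi=\sum_w\frac{1\{G=0,W=w\}}{e_w}\Big(\nu_{w,1}(S_1)-\int g_w\,dF_w\Big)+\sum_{t=1}^KO_t\sum_w\frac{dp_{w,t}}{dn_t}(S_t)\big(\nu_{w,t+1}(S_{t+1})-\nu_{w,t}(S_t)\big).
$$

The density ratios are bounded because $q_1=\sum_w\rho_wp_{w,1}$.

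**Pathwise derivative.** If $T_t$ is perturbed with score $\zeta(S_t,S_{t+1})$, the derivative of $\theta$ is

$$
\sum_w\int\mathbb E[\nu_{w,t+1}(S_{t+1})\,\zeta\mid S_t=s]\,p_{w,t}(ds)=\mathbb E[\varphi\,O_t\zeta].
$$

If $p_{w,1}$ is perturbed with score $\zeta(S_1)$, the derivative is $\int\nu_{w,1}\zeta\,dp_{w,1}=\mathbb E[\varphi\,1\{G=0,W=w\}\zeta]$. Hence $\varphi$ is an influence function. Its variance is (1).

**Tangent space.** Each summand of $\varphi$ is a score for one factor. It remains to check that these factors can be varied one at a time within the model.

Take any kernels, initial laws, and functions $\rho_w$ with $\sum_w\int\rho_w\,dp_{w,1}=1$. In the observational population, give $S_1(w)$ the sub-probability law $\rho_wp_{w,1}$ on $\{W=w\}$ and $(1-\rho_w)p_{w,1}$ on $\{W\ne w\}$. Make $S_1(0)$ and $S_1(1)$ independent given $W$, and run the two chains forward independently. Give the experimental population the same law of potential outcomes.

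This realizes any perturbation of the kernels. If $p_{w,1}$ is replaced by $(1+\epsilon\zeta)p_{w,1}$ with $\zeta$ bounded, replace $\rho_w$ by $\rho_w/(1+\epsilon\zeta)$. This leaves $q_1$ unchanged and preserves Assumption 2.1 for small $\epsilon$. So $\varphi$ lies in the closed tangent space. ∎

### A.2 Proof of Theorem 3.1

Since $q_1\le r_0p_{0,1}+r_1p_{1,1}$ and the kernels are shared, we have $n_t\le c_0p_{0,t}+c_1p_{1,t}$ for every $t$. Written in terms of densities, each integrand in (1) is inversely proportional to the density of $n_t$. Also $e_w\le c_w$. Therefore $V\ge V^\circ$. By homogeneity, it remains to prove (3).

**The saving.** Let $a=g_0/c_0$ and $v_t(u)=\operatorname{Var}(a(Y)+ub(Y)\mid S_t)$. In $V^\circ$, the density ratios at wave $t$ are $(1-U_t)/c_0$ and $U_t/c_1$. By the law of total variance and the Markov property,

$$
V^\circ=\sum_{t=0}^K\big\{\mathbb E\,v_t(U_t)-\mathbb E\,v_{t+1}(U_t)\big\},
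$$

where $t=0$ corresponds to the first sum in (1). The function $v_{t+1}$ is quadratic, with leading coefficient $\operatorname{Var}(b(Y)\mid S_{t+1})$. Since $\mathbb E[U_t\mid S_{t+1}]=U_{t+1}$,

$$
\mathbb E\,v_{t+1}(U_t)=\mathbb E\,v_{t+1}(U_{t+1})+\mathbb E\big[(U_t-U_{t+1})^2\operatorname{Var}(b(Y)\mid S_{t+1})\big].
$$

The sum now telescopes, with $\mathbb E\,v_0(U_0)=V^{\rm full}$ and $v_{K+1}=0$. Because $\int_0^1|x-u|\,du=x^2-x+1/2$ on $[0,1]$, we have $\int_0^1\ell_t(u)\,du=\mathbb E[(U_{t-1}-U_t)^2\mid S_t]$. Hence

$$
V^\circ=V^{\rm full}-\int_0^1\sum_{t=1}^{K+1}\mathbb E\big[\ell_t(u)\operatorname{Var}(b(Y)\mid S_t)\big]\,du.\tag{4}
$$

**Total local time.** Define

$$
\Gamma(y,u)=\mathbb E\big[|W-u|\,\big|\,Y=y\big]-|U(y)-u|=2\min\{u(1-U(y)),\,(1-u)U(y)\}.
$$

Then $\Gamma(y,u)\bar F(dy)=2H_u(dy)$. As $S_{t-1}$ and $Y$ are independent given $S_t$, every integrable $f$ satisfies

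$$
\mathbb E[\ell_t(u)f(Y)]=\mathbb E\big[(|U_{t-1}-u|-|U_t-u|)f(Y)\big].\tag{5}
$$

Summing over $t$ gives $\sum_t\mathbb E[\ell_t(u)f(Y)]=2\int f\,dH_u$, whatever the process. Finally, substitute

$$
\operatorname{Var}(b(Y)\mid S_t)=\mathbb E[(b(Y)-\beta(u))^2\mid S_t]-(B_t-\beta(u))^2
$$

into (4), and take $f=(b-\beta(u))^2$. This yields (3). ∎

### A.3 Proof of Corollary 3.1

Center $Y$ so that $\bar y=0$. Then $b(y)=y/(c_0c_1)$ and $U-c_1=c_0c_1\Delta$. The means of $Y$ in the two arms are $-c_1\tau$ and $c_0\tau$. Using $\int_0^1\Gamma\,du=U(1-U)$ and $\mathbb E[(W-c_1)^2\mid Y]=(U-c_1)^2+U(1-U)$, we can write (2) as

$$
(c_0c_1)^2V^\infty=\mathbb E[(U-c_1)^2Y^2]-\tau^2(c_0c_1^4+c_1c_0^4)+\int_0^1\frac{\mathbb E[\Gamma(Y,u)Y]^2}{\mathbb E\,\Gamma(Y,u)}\,du .
$$

The integrand equals $2uc_0c_1^2\tau^2$ for $u<c_1-\delta$, and $2(1-u)c_1c_0^2\tau^2$ for $u>c_1+\delta$. These two ranges cancel the middle term up to $O(\delta\tau^2)$, and $|\tau|\le\delta\sigma$.

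On the remaining interval, which has length $2\delta$, the denominator is bounded below. The numerator is at most $4\delta^2\sigma^2$, because $\Gamma$ is 2-Lipschitz in $U$ and $\mathbb EY=0$. ∎

### A.4 Proof of Theorem 4.1

For bounded $K$, take $S_t=Y$ for all $t$, so that $V\le CV^{\rm full}$. Now let $K$ be large and consider the delayed walk.

Center $g_w$ under $F_w$, and write $\|\cdot\|$ for the norm of $L^2(\bar F)$. By overlap, $\|g_0\|^2+\|g_1\|^2+\|b\|^2\le CV^{\rm full}$. We have

$$
2\varepsilon\min(u,1-u)\le\Gamma(y,u)\le2\min(u,1-u),\tag{6}
$$

so $|\beta(u)|\le C\|b\|$. The function $\beta(u)=\mathbb E[\Gamma(Y,u)b(Y)]/\mathbb E\,\Gamma(Y,u)$ is constant on $(0,\varepsilon]$ and on $[1-\varepsilon,1)$. In between, its denominator is bounded below and $\Gamma$ is Lipschitz in $u$. So $\beta$ is Lipschitz with constant $C\|b\|$.

**Properties of the walk.** Let $L$ be its absorption time. From any starting point, $\mathbb EL\le M^2/4$. So $L/M^2$ has a geometric tail, and $\mathbb E[L^3\mid Y]\le CM^6$. The walk has run for at least $K/2$ steps when it reaches wave 1. Hence

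$$
Q(S_1\text{ is not an endpoint}\mid Y)\le CM^6/K^3\le C/K.\tag{7}
$$

For an interior grid point $z$, let $\tilde\Gamma(y,z)=h\sum_{k\ge0}Q(Z_k=z\mid Y=y)$. The distance $|Z_k-z|$ has drift $h$ when $Z_k=z$ and zero drift otherwise. Rounding does not change its mean. Therefore

$$\tilde\Gamma(y,z)=\mathbb E[|Z_L-z|\mid Y=y]-|U(y)-z| .$$

Replacing $Z_L$ by a Bernoulli$(Z_L)$ variable gives $\Gamma(y,z)$, so $0\le\Gamma-\tilde\Gamma\le2\eta$. By (6), $\Gamma(y,z)\ge\varepsilon/M$, and thus $(1-2/M^2)\Gamma\le\tilde\Gamma\le\Gamma$.

Let $\tilde\beta(z)$ be the mean of $b$ under the probability measure proportional to $\tilde\Gamma(y,z)\bar F(dy)$. It follows that $|\tilde\beta(z)-\beta(z)|\le C\|b\|/M^2$, and that the variance of $b$ under this measure is at most $C\|b\|^2$.

We now bound the terms of (3). The term $t=K+1$ vanishes because $S_K=Y$. Endpoints contribute nothing when $t\ge2$.

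**Rounding.** Outcome values contribute only through the rounding step. This step occurs once and has variance at most $h^2/4$. The contribution is at most

$$(h^2/4)\,\mathbb E\sup_u(b(Y)-\beta(u))^2\le C\|b\|^2/M^2 .$$

**The first wave.** We have $\int\ell_1(u)\,du=U_1(1-U_1)$. By (7), its conditional mean given $Y$ is at most $\eta+C/K\le C/K$. Since $B_1^2\le\mathbb E[b(Y)^2\mid S_1]$, the term $t=1$ is at most $C\|b\|^2/K$.

**Step size.** At an interior point $z$ with $t\ge2$, we have $\ell_t(u)=(h-|u-z|)_+$, which integrates to $h^2$. On its support,

$$(B_t-\beta(u))^2\le2(B_t-\tilde\beta(z))^2+C\|b\|^2/M^2 .$$

The second part contributes at most $Ch^2\,\mathbb E[L]\,\|b\|^2/M^2\le C\|b\|^2/M^2$.

**The hidden clock.** For the first part, fix $z$. Let $f=b-\tilde\beta(z)$, and consider the finite measure $\mu(dy,k)=\bar F(dy)\,Q(Z_k=z\mid Y=y)$, with total mass $|\mu|$. Then $\int f\,d\mu=0$, and

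$$
\mathbb E\big[(B_{K-j}-\tilde\beta(z))^2\,1\{S_{K-j}=z\}\big]=\frac{\big(\int f\,\psi_{j-k}^2\,d\mu\big)^2}{\int\psi_{j-k}^2\,d\mu},\tag{8}
$$

with $0/0=0$. Let $\bar\psi_j=\int\psi_{j-k}\,d\mu/|\mu|$. In the numerator, we may replace $\psi_{j-k}^2$ by $(\psi_{j-k}-\bar\psi_j)(\psi_{j-k}+\bar\psi_j)$. Since $\int(\psi_{j-k}+\bar\psi_j)^2d\mu\le4\int\psi_{j-k}^2\,d\mu$, the Cauchy–Schwarz inequality bounds (8) by $4\int f^2(\psi_{j-k}-\bar\psi_j)^2\,d\mu$.

The triangular profile satisfies $\sum_j(\psi_{j+1}-\psi_j)^2\le C/K^2$. By the triangle inequality,

$$\sum_j(\psi_{j-k}-\psi_{j-k'})^2\le C(k^2+k'^2)/K^2 .$$

By Jensen's inequality, the sum of (8) over $j$ is therefore at most

$$
\frac{C}{K^2}\Big\{\int f^2k^2\,d\mu+\frac{\int f^2\,d\mu}{|\mu|}\int k^2\,d\mu\Big\}\le\frac{C}{K^2}\int\big(b^2+\|b\|^2\big)k^2\,d\mu .
$$

Now sum over interior $z$, using $\sum_{z,k}k^2Q(Z_k=z\mid Y)\le\mathbb E[L^3\mid Y]\le CM^6$, and multiply by $h^2$. The contribution is at most $C\|b\|^2M^4/K^2$. Collecting terms,

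$$
V^\circ-V^\infty\le C\|b\|^2\big(M^{-2}+K^{-1}+M^4K^{-2}\big)\le CK^{-2/3}V^{\rm full}.
$$

**From $V^\circ$ to $V$.** In an unconfounded design, the terms $1\le t<K$ of $V$ and $V^\circ$ coincide. The terms $t=K$ vanish. It remains to bound the first sum in (1).

Let $f$ be $g_0$ or $g_1$. Let $\mathcal A$ be the event that $(S_1,W)$ equals $(\eta,0)$ or $(1-\eta,1)$. By (7), $Q(\mathcal A^c\mid Y)\le C/K$. Let $m_0$ and $m_1$ be the values of $\mathbb E[f(Y)\mid S_1]$ at $\eta$ and $1-\eta$. For large $K$, these states have probability at least $c_0/2$ and $c_1/2$, so $|m_w|\le C\|f\|$. Since $\mathbb E[f(Y)\mid S_1]=\mathbb E[f(Y)\mid S_1,W]$ equals $m_W$ on $\mathcal A$,

$$
\mathbb E\operatorname{Var}\big(\mathbb E[f(Y)\mid S_1]\,\big|\,W\big)\le\mathbb E\big[(\mathbb E[f(Y)\mid S_1]-m_W)^2\big]\le\mathbb E\big[(f(Y)-m_W)^2\,1_{\mathcal A^c}\big]\le C\|f\|^2/K .
$$

Thus $V-V^\circ\le CV^{\rm full}/K$, which completes the proof. ∎

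### A.5 Proof of Theorem 4.2

Since $F_0\ne F_1$, the variable $U(Y)$ is not constant. Choose $u_0<u_1$ in $(0,1)$ such that $A_0=\{U\le u_0\}$ and $A_1=\{U\ge u_1\}$ have positive probability. If $Y$ is binary, these are the two singletons, and the two effects are $\pm\tau$.

In this proof, let $B_t=(B_{0,t},B_{1,t})$ and $\beta=(\beta_0,\beta_1)$ be computed from the vector $b=(1_{A_0},1_{A_1})$. Put

$$
X_t=\int_0^1\ell_t(u)\,|B_t-\beta(u)|^2\,du,\qquad\mathcal E=\sum_{t=1}^{K+1}\mathbb EX_t .
$$

By Theorem 3.1, the two gaps $V-V^\infty$ sum to at least $\mathcal E/(c_0c_1)^2$. It suffices to show that $\mathcal E\ge cK^{-2/3}$.

Let $J=[u_0,u_1]$, let $I$ be its middle third, and let $I'$ be the middle third of $I$. Write $\Gamma_i(u)=\mathbb E[\Gamma(Y,u)1_{A_i}]$ and $\bar\Gamma(u)=\mathbb E\,\Gamma(Y,u)$, so that $\beta_i=\Gamma_i/\bar\Gamma$. On $J$,

$$\Gamma_0(u)=2\alpha_0(1-u),\qquad\Gamma_1(u)=2\alpha_1u,$$

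for constants $\alpha_0,\alpha_1>0$. Hence $\beta_0$ and $\beta_1$ are bounded below on $J$, and $\beta_1/\beta_0$ is proportional to $u/(1-u)$. It follows that $|\beta(u)-\beta(u')|\ge c|u-u'|$ on $J$. If $u^*$ minimizes $|B_t-\beta(\cdot)|$ over $J$, the triangle inequality gives

$$
X_t\ge c\int_J\ell_t(u)(u-u^*)^2\,du.\tag{9}
$$

**Step 1: Few individuals are in transit at any date.** Fix $t$ and let $\Lambda_i(u)=\sum_{s>t}\mathbb E[\ell_s(u)1_{A_i}]$. Use (5) and $\mathbb E[U_t\mid Y]=U(Y)$. For $u\in J$, they give

$$
\Lambda_1(u)=2\,\mathbb E[(u-U_t)_+1_{A_1}],\qquad\Lambda_0(u)=2\,\mathbb E[(U_t-u)_+1_{A_0}].
$$

The function $\chi=\Lambda_1/\Gamma_1-\Lambda_0/\Gamma_0$ is therefore Lipschitz on $J$, and almost everywhere

$$
\chi'(u)=\frac{\mathbb E[U_t\,1\{U_t<u\}1_{A_1}]}{\alpha_1u^2}+\frac{\mathbb E[(1-U_t)\,1\{U_t>u\}1_{A_0}]}{\alpha_0(1-u)^2}.
$$

This is at least $c\,Q(U_t\in I,Y\in A_1)$ on the right third of $J$, and at least $c\,Q(U_t\in I,Y\in A_0)$ on the left third. A function with derivative at least $d$ on an interval of length $l$ has $L^1$ norm at least $dl^2/4$ there. Thus

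$$Q(U_t\in I,\,Y\in A_0\cup A_1)\le C\int_J|\chi| .$$

On the other hand,

$$
\frac{\Gamma_0\Gamma_1}{\bar\Gamma}\,\chi=\beta_0\Lambda_1-\beta_1\Lambda_0=\sum_{s>t}\mathbb E\big[\ell_s\{\beta_0(B_{1,s}-\beta_1)-\beta_1(B_{0,s}-\beta_0)\}\big].
$$

Since $\sum_s\mathbb E\int\ell_s\le1$, the Cauchy–Schwarz inequality gives $\int_J|\chi|\le C\sqrt{\mathcal E}$.

Let $\kappa=\frac12\min_J(\beta_0+\beta_1)$, and let $\mathcal T_t$ be the event that $U_t\in I$ and $B_{0,t}+B_{1,t}\ge\kappa$. We conclude that

$$
Q(\mathcal T_t)\le\kappa^{-1}Q(U_t\in I,\,Y\in A_0\cup A_1)\le C\sqrt{\mathcal E}.\tag{10}
$$

**Step 2: Large steps are costly.** Let $\lambda_t=\int_{I'}\ell_t$. We claim that

$$
\lambda_t\le C\sqrt{X_t}\ \text{ always},\qquad\lambda_t\le CX_t\ \text{ outside }\mathcal T_t.\tag{11}
$$

Let $\lambda=\int_J\ell_t\ge\lambda_t$. The function $\ell_t$ is 2-Lipschitz with values in $[0,1]$, so $\sup_J\ell_t\le C\sqrt\lambda$. At least half of its integral over $J$ thus comes from points with $|u-u^*|\ge c\sqrt\lambda$. By (9), $X_t\ge c\lambda^2$, which is the first claim.

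If $B_{0,t}+B_{1,t}<\kappa$, then $|B_t-\beta|\ge c$ on $J$, and so $X_t\ge c\lambda_t$. Suppose instead that $U_t\notin I$. The function $\ell_t$ equals $2\,\mathbb E[(U_{t-1}-u)_+\mid S_t]$ to the right of $U_t$, and $2\,\mathbb E[(u-U_{t-1})_+\mid S_t]$ to the left. It therefore decreases away from $U_t$. On the outer third of $I$ nearest to $U_t$, it is at least $\lambda_t/|I'|$. Again (9) gives $X_t\ge c\lambda_t$. This proves (11).

**Step 3: Combining the bounds.** The total local time in $I'$ does not depend on the process: $\sum_t\mathbb E\lambda_t=\int_{I'}\bar\Gamma\ge c$. By (10), (11), and the Cauchy–Schwarz inequality,

$$
c\le C\mathcal E+C\Big(\sum_tQ(\mathcal T_t)\Big)^{1/2}\mathcal E^{1/2}\le C\mathcal E+CK^{1/2}\mathcal E^{3/4}.
$$

Hence $\mathcal E\ge cK^{-2/3}$. ∎
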